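# Adversarial Spheres, One Extra Point and a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU network trained to separate two concentric spheres can misclassify the projection of every training point onto the other sphere. Bachmann, Moosavi-Dezfooli and Hofmann proved this for the Neural Tangent Kernel (NTK) and proposed a larger output bias as a remedy. We ask what happens if the network is trained on one of these projections. Fitting one forces it to fit all of them, at any width and depth. At infinite width, this point also reduces the required sample size to its square root. For radii $1\pm\Delta$, we prove a dimension-free uniform convergence bound of order $1/(n\Delta)+1/\sqrt n$. In high dimension, the test accuracy jumps from $1/2$ to $1$ at an explicit multiple of $1/\Delta$. Without the point, small squared error and uniform convergence both require order $1/\Delta^2$ samples, whatever the bias. We also locate the threshold below which every kernel expansion on the original sample is at chance. Finally, we show that with hidden biases, $n$ samples and $m$ projections succeed when $nm\gg1/\Delta^2$, and we give a corresponding lower bound.

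## 1. Introduction

Two concentric spheres form one of the simplest datasets on which generalization theory runs into difficulty. Nagarajan & Kolter (2019) observed that a network can generalize on it while misclassifying the *adversarial set*, obtained by moving each training point radially to the other sphere. This set has the same distribution as the training set, so uniform convergence cannot account for the network's success.

Bachmann et al. (2021) explained the effect for ReLU networks whose only bias is in the output layer. Their kernels are *semi-homogeneous*, and a single scalar determines all predictions on the adversarial set. Increasing the variance of the bias can push this scalar past a phase transition, although the benefit saturates.

In both works the adversarial set is used for testing. We use it for training, and ask:

> How many adversarial points must the network see, and how many ordinary samples are they worth?

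Since one scalar determines all adversarial predictions, one adversarial label determines the scalar. A single point is therefore as good as the whole set. Our main finding is that this point is worth almost the entire sample.

- With the point, $n\gg1/\Delta$ samples give vanishing test error and uniform convergence, in every dimension. In high dimension we find the exact constant in the threshold.
- Without it, the high-dimensional interpolant needs order $1/\Delta^2$ samples for uniform convergence or small squared error, for every bias. In fixed dimension, the point also halves the exponent of the sample size that the deep NTK needs for small squared error.
- Other ways of fitting the kernel expansion cannot replace the point. For example, let $\Delta=d^{-1/2}$. Every expansion on the original sample is at chance for $n\ll d/\log d$. With the point, the one-hidden-layer NTK has its threshold at $n=(2\pi-1)\sqrt d$.
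- With hidden biases, the relevant quantity is the product of the number of samples and the number of adversarial points.

Section 2 reviews earlier work, and Sections 3 and 4 fix the setting. Section 5 analyzes a single adversarial point. Section 6 treats general kernels and arbitrary expansions, and Section 7 discusses scope. All proofs are in the appendix.

## 2. Related Work

The dataset was introduced by Gilmer et al. (2018). The closest work is Bachmann et al. (2021), and our Theorem 1 reads their Corollary 2.1 backwards. They determine the adversarial accuracy, but give no bound on test error and no upper bound on uniform convergence. Other responses to Nagarajan & Kolter use surrogate predictors (Negrea et al., 2020), restrict attention to interpolators (Zhou et al., 2020), or study near-maximal margins on other distributions (Glasgow et al., 2022).

A point together with its projection is a counterfactual pair in the sense of Kaushik et al. (2020). Teney et al. (2020) use such pairs as information about gradients, a view we take in Section 6. Sample complexity gains are known for counterfactual augmentation under distribution shift (Feder et al., 2023) and for active learners that know how contrastive examples are selected (Mansouri et al., 2025). We know of no earlier result in which one such example gives an unchanged kernel interpolant a quadratic gain.

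Ghorbani et al. (2021) prove lower bounds for all kernel expansions through the high-degree part of the target. Dimension arguments (Hsu, 2025) need a large family of targets. Neither applies to a single radial target. We do use the splitting of the kernel matrix by degree from Ghorbani et al. The squared error in Theorem 3 is the value suggested by deterministic equivalents for a constant target (see Misiakiewicz & Saeed, 2024), and we prove it directly.

## 3. Notation and Definitions

Let $d\ge3$, $n\ge2$ and $0<\Delta\le\frac12$. The radii are $r_1=1-\Delta$ and $r_2=1+\Delta$. A sample consists of a uniform direction $u\in\mathbb S^{d-1}$, an independent uniform label $y\in\{\pm1\}$, and the input $x=(1-\Delta y)u$. Thus

$$y=f_*(x),\qquad f_*(x)=\frac{1-\|x\|}{\Delta}.$$

The training set $S=\{(x_i,y_i)\}_{i\le n}$ is i.i.d., with directions $u_i$. The test error is $L(f)=\mathbb P(yf(x)\le0)$, its empirical version is $\hat L_S(f)$, and the squared error is $\mathcal E(f)=\mathbb E(f(x)-y)^2$.

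We write $a\ll b$ for $a=o(b)$, $a\lesssim b$ for $a=O(b)$, and w.h.p. for "with probability tending to one". The norm $\|\cdot\|_2$ is that of $L^2(\mathbb S^{d-1})$ with the uniform probability measure.

The spherical harmonics of degree $j$ form a space of dimension $N_j$. This dimension increases with $j$, and $N_j\sim d^j/j!$ as $d\to\infty$. We write $g_j$, $g_{<\ell}$ and $g_{\ge\ell}$ for the parts of $g$ of the indicated degrees. For a sequence, a subscript $\ge\ell$ denotes the tail sum.

Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$, and let $G_j=[P_j(u_i\cdot u_{i'})]_{i,i'\le n}$. Then $|P_j|\le1$ on $[-1,1]$, $G_j\succeq0$, and

$$\Big\|\sum_i c_iP_j(u_i\cdot\,)\Big\|_2^2=\frac{c^\top G_jc}{N_j}.\tag{1}$$

Each monomial $t^j$ is a convex combination of $P_0,\dots,P_j$, and the weight of $P_j$ tends to $1$ as $d\to\infty$. Hence the map from Taylor coefficients to Gegenbauer coefficients is a contraction of $\ell^1$ that converges strongly to the identity.

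## 4. Uniform Convergence and Semi-Homogeneous Kernels

### 4.1. The Adversarial Set

The projection of $x$ is $\mathcal P(x)=(1+\Delta y)u$, and its correct label is $-y$. The adversarial set is $S_{\rm adv}=\{(\mathcal P(x_i),-y_i)\}_{i\le n}$. The adversarial accuracy is $a_{\rm adv}=1-\hat L_{S_{\rm adv}}(f)$.

For an algorithm $S\mapsto f_S$, the tightest uniform convergence bound of Nagarajan & Kolter (2019) is

$$\epsilon_{\rm unif}(\delta)=\inf_{\mathcal S:\ \mathbb P(S\in\mathcal S)\ge1-\delta}\ \sup_{S,S'\in\mathcal S}\big|L(f_S)-\hat L_{S'}(f_S)\big|.$$

If the algorithm interpolates, this also bounds its test error with probability at least $1-\delta$. Throughout, $\lambda=1+\sqrt{2\log(4/\delta)}$.

### 4.2. The Kernels

Following Bachmann et al. (2021), we consider

$$K=C+\beta^2,\qquad C(ru,r'u')=rr'\,k(u\cdot u'),\qquad k(t)=\sum_{j\ge0}a_jt^j.\tag{2}$$

Here $\beta>0$, and $k$ is a fixed non-polynomial function with $a_j\ge0$, $a_0>0$ and $k(1)=1$. Rescaling $C$ or both radii only changes $\beta$.

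This family contains the NTK (Jacot et al., 2018) and the Gaussian process (NNGP) kernel of every ReLU network whose only bias is at the output. With at least two hidden layers, all $a_j$ are positive. This follows from the layer recursion, because the one-hidden-layer NNGP kernel has positive constant and linear coefficients and infinitely many other positive coefficients.

Write $k=\sum_j\omega_jP_j$ and $\rho=\omega_0$. Then $\rho\ge a_0$, and $(\omega_j)\to(a_j)$ in $\ell^1$ as $d\to\infty$. The matrix $G=[k(u_i\cdot u_{i'})]$ is almost surely invertible, since the entrywise powers of $[u_i\cdot u_{i'}]$ tend to $I$.

Let $\|\cdot\|_k$ be the norm in the reproducing kernel Hilbert space (RKHS) of $k$, and put $k_u=k(u\cdot\,)$. The constant function belongs to this space:

$$1=\rho^{-1}\,\mathbb E_u k_u.\tag{3}$$

On the two spheres, the RKHS of $K$ consists of the functions $f(ru)=b+rg(u)$, with squared norm $b^2/\beta^2+\|g\|_k^2$. We denote the minimum-norm interpolants of $S$ for $K$ and $C$ by $f_K$ and $f_C$. The bias of $f_K$ is $\beta^2\gamma_K(n)$, where $\gamma_K(n)=\mathbf 1_n^\top K(X,X)^{-1}\mathbf y$ is the scalar studied by Bachmann et al.

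## 5. Training on One Adversarial Point

Let $f_+$ be the minimum-norm interpolant for $K$ of $S\cup\{(\mathcal P(x_1),-y_1)\}$. The first assertion below applies to every ReLU network whose only bias is at the output, however it was trained.

**Theorem 1.** *Suppose that $f(ru)=b+rg(u)$ interpolates $S$. Then $f$ interpolates one point of $S_{\rm adv}$ if and only if $b=1/\Delta$, in which case it interpolates all of $S_{\rm adv}$. Moreover,*

$$f_+(ru)=f_*(ru)+\frac r\Delta\,e(u),\tag{4}$$

*where $1-e$ is the minimum-norm interpolant for $k$ of the constant $1$ at $u_1,\dots,u_n$.*

The value $1/\Delta=(r_1+r_2)/(r_2-r_1)$ is the limit of $\beta^2\gamma_K(n)$ that Bachmann et al. compute for the expected kernel as $n\to\infty$. One extra point produces it at every sample size. The resulting predictor depends neither on $\beta$ nor on which sphere each training point came from.

**Corollary 1.1.** *With $\theta=\Delta\beta^2\gamma_K(n)$, we have $f_K=\theta f_++(1-\theta)f_C$.*

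The sign of $f_C$ is constant along rays, so it does no better than chance. We show next that $f_+$ satisfies uniform convergence. The corollary is therefore an exact splitting into a clean and a noisy part, of the kind that Bachmann et al. sought among eigenfunctions.

### 5.1. Uniform Convergence

**Theorem 2.** *For all $d,n,\Delta,\beta$ and $\delta\in(0,1)$, the algorithm $S\mapsto f_+$ satisfies*

$$\epsilon_{\rm unif}(\delta)\le\lambda\Big(\frac{12}{a_0\,n\Delta}+\frac1{\sqrt n}\Big).$$

The target has norm of order $1/\Delta$, so the usual margin bound is of order $1/(\Delta\sqrt n)$. The additional factor $1/\sqrt n$ comes from (3) and (4). Once the bias is determined, what remains to be learned is a kernel mean, and the sample approximates this mean in RKHS norm.

### 5.2. Test Accuracy

For a fixed integer $\ell\ge1$, we say that $n$ is *in window $\ell$* if $d\to\infty$ and

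$$d^{\ell-1}\log d\ll n\ll d^\ell/\log d.$$

**Theorem 3.** *Let $n$ be in window $\ell$, let $\Delta\to0$, and put $t_\ell=a_{\ge\ell}/a_0$. Then $\|ne-t_\ell\|_2\to0$ and $(n\Delta)^2\mathcal E(f_+)\to t_\ell^2$ in probability. If $n\Delta\to t\in[0,\infty]$, then in probability*

$$1-L(f_+)\longrightarrow\begin{cases}1/2&\text{if }t<t_\ell,\\[1mm] 1&\text{if }t>t_\ell.\end{cases}$$

The adversarial accuracy is now always $1$, and the phase transition occurs in the test accuracy. In particular, the scale $1/\Delta$ in Theorem 2 is optimal. With one hidden layer, $t_1=2\pi-1$ for the NTK and $t_1=\pi-1$ for the NNGP kernel.

### 5.3. Comparison with a Large Bias

**Theorem 4.** *Fix $\delta<\frac12$ and let $\Delta\to0$. Assume one of the following.*

1. *$d\to\infty$, $n\le d^{O(1)}$ and $n\ll\Delta^{-2}$.*
2. *$d$ is fixed, $k$ is the ReLU NTK with at least two hidden layers, and $n\ll\Delta^{-2(d-1)/d}$.*

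*Then w.h.p., simultaneously for all $\beta$, the predictor $f_K$ has $a_{\rm adv}=0$ and $\mathcal E(f_K)\ge1-o(1)$. Moreover, $\epsilon_{\rm unif}(\delta)\ge\frac12$ eventually.*

*In contrast, for fixed $d$ and the kernel of case 2, $\mathcal E(f_+)\to0$ in probability whenever $n/\log n\gg\Delta^{-(d-1)/d}$.*

In both regimes, the sample size that suffices with the extra point is the square root of the size that is necessary without it. In fixed dimension this holds up to a logarithm.

## 6. General Kernels and Kernel Expansions

We now ask whether another way of fitting the original sample could replace the point, and whether one point suffices for other architectures.

Let $K$ be any continuous kernel on the two spheres that is invariant under orthogonal maps, with $K(x,x)\le\kappa^2$. In its RKHS, define

$$\phi_u=\frac{K(r_1u,\cdot)+K(r_2u,\cdot)}2,\qquad\chi_u=\frac{K(r_2u,\cdot)-K(r_1u,\cdot)}{2\Delta},\qquad\psi_u=\phi_u-\chi_u.$$

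These represent the midpoint value along a ray, the slope, and the linear extrapolation to the origin. We have $K(x,\cdot)=\phi_u-\Delta y\chi_u$. Let $S_m$ be $S$ together with the first $m$ points of $S_{\rm adv}$.

### 6.1. Several Adversarial Points

Let $\Gamma$ be the Gram matrix of $\bar\phi=\mathbb E\phi_u$ and $\bar\psi=\mathbb E\psi_u$. Put $\tau=\|\psi_u-\bar\psi\|$, which does not depend on $u$. For the kernels (2), $\psi_u$ is the constant $\beta^2$, so $\tau=0$.

**Theorem 5.** *If $\Gamma$ is invertible and $1\le m\le n$, minimum-norm interpolation of $S_m$ satisfies*

$$\epsilon_{\rm unif}(\delta)\le8\lambda\kappa\|\Gamma^{-1}\|\Big(\frac\kappa{n\Delta}+\frac\tau{\Delta\sqrt{nm}}\Big)+\frac\lambda{\sqrt n}.$$

When $\kappa$, $\tau$ and $\|\Gamma^{-1}\|$ are bounded, the condition $nm\gg\Delta^{-2}$ is therefore sufficient.

### 6.2. A Lower Bound for All Expansions

An *expansion on $S_m$* is a linear combination of the functions $K(x,\cdot)$ over the inputs $x$ of $S_m$, with arbitrary coefficients. This includes ridge regression, kernel gradient descent from zero with any loss and stopping time, and any combination of empirical eigenfunctions.

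Let $\alpha_j,\eta_j,\nu_j$ be the Gegenbauer coefficients of $\langle\phi_u,\phi_{u'}\rangle$, $\langle\phi_u,\chi_{u'}\rangle$ and $\langle\chi_u,\chi_{u'}\rangle$, respectively. Positive semidefiniteness gives $\alpha_j,\nu_j\ge0$ and $\eta_j^2\le\alpha_j\nu_j$.

**Theorem 6.** *Fix $\ell\ge1$ and $A\ge1$. Let $d\to\infty$, $\Delta\to0$, $n\log d\ll d^\ell$ and $0\le m\le n$. The kernel may vary, subject to:*

- *(a) $\alpha_{\ge1}+\nu_{\ge0}\le A$, $\ \alpha_\ell\ge1/A$, and $|\eta_j|\le A\alpha_j$ for $j<\ell$;*
- *(b) if $m\ge1$, then $|\alpha_\ell\,\eta_{\ge\ell}-\eta_\ell\,\alpha_{\ge\ell}|\ge1/A$.*

*Suppose that*

$$\Delta^2d^\ell\,(m+n\Delta^2)\to0.\tag{5}$$

*Then $\sup_f|L(f)-\frac12|\to0$ in probability. The supremum is over all nonzero expansions on $S_m$ that correctly classify $x_i$ and $\mathcal P(x_i)$ for $i\le m$.*

In (5), one adversarial point counts as much as $\Delta^{-2}$ ordinary samples. For semi-homogeneous kernels the determinant in (b) vanishes, so the theorem applies to them only when $m=0$. In that case it is sharp.

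**Corollary 6.1.** *Let $K$ be as in (2) with $a_\ell>0$, and let $d\to\infty$ and $\Delta\to0$.*

1. *If $n\log d\ll d^\ell$ and $nd^\ell\Delta^4\to0$, then w.h.p. every nonzero expansion on $S$, for every $\beta$, has test error $\frac12+o(1)$.*
2. *If $n$ is in window $\ell$, $\beta$ is fixed and $nd^\ell\Delta^4\to\infty$, then w.h.p. some expansion on $S$ has squared error $o(1)$.*

At $\Delta=d^{-\ell/2}$, all expansions on $S$ are thus at chance for $n\ll\Delta^{-2}/\log d$, while $f_+$ succeeds for $n\gg\Delta^{-1}$. Between these sizes, no selection of eigenfunctions recovers the clean part in Corollary 1.1.

For a general polynomially small gap, assume all $a_j>0$ and take the least $\ell$ with $n\log^2d\le d^\ell$. Part 1 then applies whenever $n\le\Delta^{-2}/(\sqrt d\log^2d)$.

### 6.3. The Role of Hidden Biases

Consider the one-hidden-layer NNGP kernel with a hidden bias,

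$$K(x,x')=\beta^2+\mathbb E\big[(w\cdot x+B)_+(w\cdot x'+B)_+\big],$$

where $w\sim\mathcal N(0,I_d)$ and $B\sim\mathcal N(0,s^2)$ are independent.

**Corollary 6.2.** *Fix $\beta>0$, and fix $s>0$ outside a countable exceptional set. Let $d\to\infty$, $\Delta\to0$ and $1\le m\le n\le d^{O(1)}$. The test error of the minimum-norm interpolant of $S_m$ converges in probability to*

$$\begin{cases}0&\text{if }nm\gg\Delta^{-2},\\[1mm] 1/2&\text{if }nm\ll\Delta^{-2}/(d\log^2d).\end{cases}$$

*If $n=\lfloor d^\ell/\log^2d\rfloor$ for a fixed $\ell$, the second conclusion already holds for $nm\ll\Delta^{-2}/\log^2d$.*

At these sample sizes, the condition on $nm$ is sharp up to $\log^2d$. Hidden biases can therefore remove the quadratic gain from a single point.

## 7. Discussion

The rigidity that makes semi-homogeneous networks fail on the whole adversarial set also lets one example correct them. Learning the output bias from random data squares the sample size that the rest of the network needs. A large bias variance does not avoid this cost, because the data must still determine the bias. Two labels on one ray determine it exactly.

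The extra point is chosen using the sample, and its effect equals that of freezing the bias at $1/\Delta$. Our lower bounds concern kernel expansions, which correspond to zero initial output. They do not apply to a learner with the radii built into its initialization. Only the first assertion of Theorem 1 covers finite networks, and we do not know whether the quadratic gain survives feature learning.

## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Bachmann, G., Moosavi-Dezfooli, S.-M., Hofmann, T. (2021). Uniform convergence, adversarial spheres and a simple remedy. *ICML*.
- Bartlett, P., Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3.
- Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89.
- Bietti, A., Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
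- Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Feder, A., et al. (2023). Data augmentations for improved (large) language model generalization. arXiv:2310.12803.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Gilmer, J., et al. (2018). Adversarial spheres. arXiv:1801.02774.
- Glasgow, M., Wei, C., Wootters, M., Ma, T. (2022). Max-margin works while large margin fails: generalization without uniform convergence. arXiv:2206.07892.
- Hsu, D. (2025). Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Kaushik, D., Hovy, E., Lipton, Z. (2020). Learning the difference that makes a difference with counterfactually-augmented data. *ICLR*.
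- Le Gia, Q. T., Narcowich, F., Ward, J., Wendland, H. (2006). Continuous and discrete least-squares approximation by radial basis functions on spheres. *J. Approx. Theory* 143.
- Mansouri, F., Simon, H. U., Singla, A., Chen, Y., Zilles, S. (2025). Formal models of active learning from contrastive examples. arXiv:2506.15893.
- Misiakiewicz, T., Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- Nagarajan, V., Kolter, J. Z. (2019). Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*.
- Negrea, J., Dziugaite, G. K., Roy, D. (2020). In defense of uniform convergence. *ICML*.
- Rakhlin, A., Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Schaback, R. (1999). Improved error bounds for scattered data interpolation by radial basis functions. *Math. Comp.* 68.
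- Teney, D., Abbasnejad, E., van den Hengel, A. (2020). Learning what makes a difference from counterfactual examples and gradient supervision. *ECCV*.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
- Zhou, L., Sutherland, D. J., Srebro, N. (2020). On uniform convergence and low-norm interpolation learning. *NeurIPS*.

# Appendix

## A. Omitted Proofs

### A.1. Standard Tools

Let $\xi_1,\dots,\xi_n$ be i.i.d. in a Hilbert space, with norms at most $\kappa$. A second-moment bound and McDiarmid's inequality give, with probability at least $1-\delta/4$,

$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{\lambda\kappa}{\sqrt n}.\tag{6}$$

**Lemma 7.** *Let $\mathcal H$ be an RKHS whose kernel is bounded by $\kappa^2$. Suppose that $f_S$ interpolates $S$ and that $\|f_S-f_*\|_{\mathcal H}\le R$ with probability at least $1-\delta/2$. Then $\epsilon_{\rm unif}(\delta)\le(8\kappa R+\lambda)/\sqrt n$.*

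*Proof.* Put $\varphi(t)=\min(1,|t|)$, so that $\mathbf 1\{yf(x)\le0\}\le\varphi(f(x)-f_*(x))$. Symmetrization, contraction and McDiarmid's inequality (Bartlett & Mendelson, 2002) give, with probability at least $1-\delta/2$,

$$\sup_{\|v\|_{\mathcal H}\le R}\Big|\mathbb E\varphi(v(x))-\frac1n\sum_i\varphi(v(x_i))\Big|\le\varepsilon:=\frac{4\kappa R}{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

Let $S$ and $S'$ both satisfy this inequality and the norm bound. Since $v=f_S-f_*$ vanishes on $S$, we have $L(f_S)\le\mathbb E\varphi(v)\le\varepsilon$. The inequality for $S'$ then gives $\hat L_{S'}(f_S)\le2\varepsilon$. Hence $\epsilon_{\rm unif}\le2\varepsilon$. ∎

Let $Y$ be the matrix whose $i$-th row evaluates at $u_i$ an orthonormal basis of the harmonics of degree below $\ell$. Its first column is $\mathbf 1_n$.

**Lemma 8.** *Let $d\to\infty$ and $n\log d\ll d^\ell$.*

1. *For deterministic weights $s_j\ge0$ with bounded sum, $\sum_{j\ge\ell}s_j\|G_j-I\|\to0$ in probability.*
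2. *In window $\ell$, $\|Y^\top Y/n-I\|\to0$ in probability. The same holds with the column $\mathbf y$ appended to $Y$.*
3. *W.h.p., $\|Y\|^2\le d^\ell$.*

*Proof.* We use two results of Vershynin (2012). Let $v_1,\dots,v_n\in\mathbb R^N$ be independent isotropic vectors of norm $\sqrt N$.

- Theorem 5.62: if $n\le N$, their Gram matrix divided by $N$ has expected operator distance $O(\sqrt{\mu\log n/N})$ from $I$. Here $\mu=N^{-1}\mathbb E\max_i\sum_{i'\ne i}\langle v_i,v_{i'}\rangle^2$.
- Theorem 5.41: the $N$ singular values of the matrix with rows $v_i$ lie within $t\sqrt N$ of $\sqrt n$ with probability at least $1-2Ne^{-ct^2}$, for an absolute $c>0$.

For part 1, it suffices by Markov's inequality to show that $\sup_{j\ge\ell}\mathbb E\|G_j-I\|\to0$. For $j\ge2\ell$, the Frobenius norm gives the bound $n/\sqrt{N_{2\ell}}\to0$.

For $\ell\le j<2\ell$, apply Theorem 5.62 to the harmonics of degree $j$. These satisfy $\|p\|_4\le3^{j/2}\|p\|_2$ (Beckner, 1992). Given $u_i$, the variables $N_jP_j(u_i\cdot u_{i'})^2$ with $i'\ne i$ are therefore independent, with mean $1$ and variance at most $9^j$. Bounding the largest of the $n$ centered sums by their Euclidean norm gives $\mu\le(1+3^j)n$. This proves part 1.

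Part 2 follows from Theorem 5.41 with $N\lesssim d^{\ell-1}$ and $t^2$ a large multiple of $\log d$. For part 3, add independent rows if necessary until there are at least $d^{\ell-1/2}$, and apply part 2. ∎

### A.2. Proof of Theorem 1 and Corollary 1.1

Interpolation means that $g(u_i)=(y_i-b)/(1-\Delta y_i)$. Hence

$$f(\mathcal P(x_i))+y_i=\frac{2y_i(1-\Delta b)}{1-\Delta y_i}.$$

For every $i$, this vanishes exactly when $b=1/\Delta$. The remaining constraints are then $g(u_i)=-1/\Delta$. Minimizing $\|g\|_k$ gives $g=-(1-e)/\Delta$, which is (4).

The predictor $f_K$ has bias $\theta/\Delta$. Its function $g$ is the minimum-norm interpolant of

$$\frac{y_i-\theta/\Delta}{1-\Delta y_i}=-\frac\theta\Delta+(1-\theta)\frac{y_i}{1-\Delta y_i}.$$

The corollary follows because minimum-norm interpolation is linear in the values. ∎

### A.3. Proof of Theorem 2

The norm $\|e\|_k$ is the distance from $1$ to the span of the $k_{u_i}$. We bound it by the Monte Carlo error, as is usual in kernel quadrature (Bach, 2017). By (3) and (6), with probability at least $1-\delta/4$,

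$$\|e\|_k\le\frac1\rho\Big\|\mathbb Ek_u-\frac1n\sum_ik_{u_i}\Big\|_k\le\frac\lambda{a_0\sqrt n}.$$

By (4), $f_+-f_*$ has norm $\|e\|_k/\Delta$ in the RKHS of $C$. Apply Lemma 7 to this space with $\kappa=3/2$. ∎

### A.4. Proof of Theorem 3

All limits are in probability. Write $a=a_{\ge\ell}>0$ and

$$G=Y\Lambda Y^\top+H,\qquad H=\sum_{j\ge\ell}\omega_jG_j,$$

where $\Lambda$ is diagonal with entries $\omega_j/N_j$. Lemma 8 gives $\|H-aI\|\to0$ and

$$Y^\top H^{-1}Y=\frac na(I+E),\qquad\|E\|\to0.$$

We have $1-e=\sum_iw_ik_{u_i}$ with $Gw=\mathbf 1_n$. Put $\xi_0=(1,0,\dots,0)^\top$. The coefficient vector of $e_{<\ell}$ is $\xi=\xi_0-\Lambda Y^\top w$, and the equation for $w$ reads $Hw=Y\xi$. With $D=n\Lambda/a$, we obtain $\xi+D(I+E)\xi=\xi_0$. Equivalently,

$$\xi=\frac{\xi_0}{1+n\rho/a}-(I+D)^{-1}DE\xi.$$

Since $\|(I+D)^{-1}D\|\le1$, the last term has norm $o(\|\xi\|)$. As $\rho\to a_0$, it follows that $\|n\xi-t_\ell\xi_0\|\to0$.

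For the higher degrees, (1) and $\omega_j\le1$ give

$$\|e_{\ge\ell}\|_2^2=\sum_{j\ge\ell}\frac{\omega_j^2\,w^\top G_jw}{N_j}\le\frac{w^\top Hw}{N_\ell}=\frac{\xi^\top Y^\top H^{-1}Y\xi}{N_\ell}\lesssim\frac1{nd^\ell}\ll\frac1{n^2}.$$

Thus $\|ne-t_\ell\|_2\to0$. By (4), $\mathcal E(f_+)=(1+\Delta^2)\|e\|_2^2/\Delta^2$, which gives the squared error.

An inner point is classified correctly if $e(u)>0$, which holds on a set of measure tending to $1$. An outer point is classified correctly exactly when $r_2\,ne(u)<n\Delta$. The measure of this set tends to $1$ if $t>t_\ell$ and to $0$ if $t<t_\ell$. ∎

### A.5. Proof of Theorem 4

**Reduction to a norm bound.** Let $Q$ be the norm of $f_C$, and write $f_K=b+rg$. Since $f_C$ is a competing interpolant, $\sup|g|\le\|g\|_k\le Q$ for every $\beta$. We show below that $\Delta Q\to0$ in probability.

Suppose that $\Delta Q<\frac12$. Then $|f_K(\mathcal P(x_i))-y_i|\le2\Delta Q<1$ for all $i$, so $a_{\rm adv}=0$. Averaging over the two labels gives

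$$\mathcal E(f_K)=\|b+g\|_2^2+\|1+\Delta g\|_2^2\ge(1-\Delta Q)^2.$$

For uniform convergence we use the argument of Nagarajan & Kolter. Let $\mathcal S$ have probability at least $1-\delta$. With probability at least $1-2\delta-o(1)>0$, both $S$ and $S_{\rm adv}$ lie in $\mathcal S$ and $\Delta Q<\frac12$. The empirical errors of $f_K$ on these two sets are $0$ and $1$, so $\epsilon_{\rm unif}\ge\frac12$.

**Case 1.** Choose a fixed $\ell$ with $n\log d\ll d^\ell$. By Lemma 8, w.h.p. $G\succeq\frac12a_{\ge\ell}I$. The values $y_i/(1-\Delta y_i)$ are bounded by $2$ in absolute value. Hence $Q^2\le8n/a_{\ge\ell}$, and $\Delta Q\to0$.

**Case 2.** Constants may now depend on $d$. The eigenvalues $\omega_j/N_j$ are positive and of order $j^{-d}$ (Bietti & Bach, 2021, Corollary 3). Thus $\|\cdot\|_k$ is equivalent to the Sobolev norm of $H^{d/2}(\mathbb S^{d-1})$.

We interpolate with bumps, as in Rakhlin & Zhai (2019). Let $\sigma_i$ be the distance from $u_i$ to the nearest other direction. Let $v_i$ be a rescaled smooth bump with $v_i(u_i)=1$, supported within distance $\sigma_i/2$ of $u_i$. Then

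$$\|v_i\|_k^2\lesssim\|v_i\|_2\,\|v_i\|_{H^d}\lesssim\sigma_i^{(d-1)/2}\sigma_i^{(d-1)/2-d}=\sigma_i^{-1}.$$

Since $\mathbb P(\sigma_i<t)\lesssim nt^{d-1}$ and $d\ge3$, we have $\mathbb E\sigma_i^{-1}\lesssim n^{1/(d-1)}$.

The function $(\Delta+\sum_iy_iv_i)/(1-\Delta^2)$ takes the value $y_i/(1-\Delta y_i)$ at $u_i$. Given the directions, the labels are independent signs, so

$$\mathbb EQ^2\lesssim1+\sum_i\mathbb E\|v_i\|_k^2\lesssim n^{d/(d-1)}.$$

Again $\Delta Q\to0$.

**The bound for $f_+$.** Let $h$ be the covering radius of the directions. A union bound over a net gives $h\lesssim(\log n/n)^{1/(d-1)}$ w.h.p. The zeros theorem of Le Gia et al. (2006) states that, for $p>(d-1)/2$ and small $h$, every $v\in H^p(\mathbb S^{d-1})$ vanishing at the directions satisfies $\|v\|_2\lesssim h^p\|v\|_{H^p}$.

We apply it to $e$ with $p=d/2$ and use the doubling argument of Schaback (1999). Since $e$ is orthogonal to $1-e$ in the RKHS, (3) gives

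$$\|e\|_2^2\lesssim h^d\|e\|_k^2=h^d\langle e,1\rangle_k=\frac{h^d}\rho\,\mathbb E e(u)\le\frac{h^d}\rho\|e\|_2.$$

Therefore, w.h.p., $\sqrt{\mathcal E(f_+)}\lesssim\Delta^{-1}(\log n/n)^{d/(d-1)}$, which tends to zero. ∎

### A.6. Proof of Theorem 5

Put $p=\Gamma^{-1}(0,1)^\top$. The function $(p_1\bar\phi+p_2\bar\psi)/\Delta$ is constant on each sphere. Its midpoint value is $0$ and its extrapolation to the origin is $1/\Delta$, so it equals $f_*$.

The minimum-norm interpolant $f$ of $S_m$ is thus the orthogonal projection of $f_*$ onto the space of expansions. This space contains

$$\frac1n\sum_{i\le n}K(x_i,\cdot)\qquad\text{and}\qquad\frac1m\sum_{i\le m}\psi_{u_i},$$

whose expectations are $\bar\phi$ and $\bar\psi$. Apply (6) to $K(x_i,\cdot)$ and to $\psi_{u_i}-\bar\psi$. With probability at least $1-\delta/2$,

$$\|f-f_*\|\le\frac{\lambda\|\Gamma^{-1}\|}\Delta\Big(\frac\kappa{\sqrt n}+\frac\tau{\sqrt m}\Big).$$

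Lemma 7 completes the proof. ∎

### A.7. Proof of Theorem 6

By Lemma 8, w.h.p.

$$\sum_{j\ge\ell}(\alpha_j+\nu_j)\|G_j-I\|=o(1),\qquad\|Y\|^2\le d^\ell.$$

In particular $\|G_\ell-I\|=o(1)$. We work on this event. All estimates below are uniform in $f$, with constants depending only on $A$ and $\ell$.

An expansion has the form $f=\sum_i(c_i\phi_{u_i}+c_i'\chi_{u_i})$, where $c_i'=-\Delta y_ic_i$ for $i>m$. Put

$$V(u)=\langle f,\phi_u\rangle,\qquad W(u)=\langle f,\chi_u\rangle,$$

$$Z=\|c\|+\|c'\|,\qquad M=\|V\|_2+\Delta\|W\|_2>0.$$

Then $f(x)=V(u)-\Delta yW(u)$. If $|V(u)|>\Delta|W(u)|$, exactly one of the two points on the ray is classified correctly. It therefore suffices to prove that

$$\mathbb P_u\big(|V|\le\Delta|W|\big)=o(1).\tag{7}$$

The harmonic components are

$$V_j=\sum_i(\alpha_jc_i+\eta_jc_i')P_j(u_i\cdot\,),\qquad W_j=\sum_i(\eta_jc_i+\nu_jc_i')P_j(u_i\cdot\,).$$

By (1), assumption (a) and $|\eta_j|\le\alpha_j+\nu_j$,

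$$\|W_{\ge\ell}\|_2\lesssim Zd^{-\ell/2},\qquad\|V_{\ge\ell+1}\|_2\lesssim Zd^{-(\ell+1)/2}.\tag{8}$$

**Step 1: $Z\lesssim d^{\ell/2}M$.** Applying (1) to $V_\ell$ gives

$$\|\alpha_\ell c+\eta_\ell c'\|\lesssim d^{\ell/2}M.\tag{9}$$

For $i>m$, we have $|c_i|+|c_i'|\lesssim|\alpha_\ell c_i+\eta_\ell c_i'|$, because $|c_i'|=\Delta|c_i|$ and $\alpha_\ell\ge1/A$. So (9) controls these coordinates.

The coordinates $i\le m$ need a second relation. Write $[v]=(v(u_i))_{i\le n}$ for the vector of values of a function $v$. On our event,

$$\big\|[V]-\alpha_{\ge\ell}\,c-\eta_{\ge\ell}\,c'\big\|\le d^{\ell/2}\|V\|_2+o(Z),\qquad\|[W]\|\le d^{\ell/2}\|W\|_2+O(Z).$$

In both estimates, the degrees below $\ell$ are bounded using $\|Y\|$. Correct classification of the $i$-th pair implies $|V(u_i)|\le\Delta|W(u_i)|$. Hence

$$\big\|(\alpha_{\ge\ell}\,c_i+\eta_{\ge\ell}\,c_i')_{i\le m}\big\|\le d^{\ell/2}M+o(Z).\tag{10}$$

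By (a) and (b), the $2\times2$ matrix formed by the linear forms in (9) and (10) has a bounded inverse. Altogether $Z\le O(d^{\ell/2}M)+o(Z)$, which proves the claim.

**Step 2: $\Delta\|W\|_2=o(\|V\|_2)$.** For $j<\ell$, with the convention $0/0=0$,

$$W_j=\frac{\eta_j}{\alpha_j}V_j+\Big(\nu_j-\frac{\eta_j^2}{\alpha_j}\Big)\sum_ic_i'P_j(u_i\cdot\,).$$

Both scalar coefficients are bounded by $A$. Moreover, $|P_j|\le1$ and $\sum_i|c_i'|\le(\sqrt m+\Delta\sqrt n)Z$. Combining this with (8), Step 1 and (5),

$$\Delta\|W\|_2\lesssim\Big(\Delta+\Delta d^{\ell/2}(\sqrt m+\Delta\sqrt n)\Big)M=o(M).$$

Thus $M=(1+o(1))\|V\|_2$, and the claim follows.

**Step 3: $V$ is rarely close to zero.** Normalize $\|V\|_2=1$. By (8) and the first two steps, $\|V_{\ge\ell+1}\|_2\lesssim d^{-1/2}$.

Let $p$ be the harmonic polynomial of degree at most $\ell$ that equals $V_{<\ell+1}$ on the sphere. Choose $R$ independent of $u$ so that $Ru$ is uniform in the unit ball. Since $p(Ru)=\sum_{j\le\ell}R^jV_j(u)$ and $\mathbb E(1-R)^2\le2/d^2$,

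$$\mathbb E\big(p(Ru)-V(u)\big)^2=o(1).$$

Carbery & Wright (2001) show that a nonzero polynomial $p$ of degree at most $\ell$ satisfies

$$\mathbb P\big(|p|\le\varepsilon(\mathbb Ep^2)^{1/2}\big)\le c\,\ell\,\varepsilon^{1/\ell}$$

under the uniform measure on any convex body, with an absolute constant $c$. For fixed $\varepsilon>0$, this inequality, Step 2 and Chebyshev's inequality give

$$\begin{aligned}\mathbb P(|V|\le\Delta|W|)&\le\mathbb P(|p(Ru)|\le2\varepsilon)+\mathbb P(|p(Ru)-V|>\varepsilon)+\mathbb P(\Delta|W|>\varepsilon)\\&\le O(\varepsilon^{1/\ell})+o(1).\end{aligned}$$

Letting $\varepsilon\to0$ proves (7). ∎

### A.8. Proof of Corollary 6.1

For the kernels (2), we have $\alpha_j=\eta_j=\nu_j=\omega_j$, except that $\alpha_0=\rho+\beta^2$. So (a) holds for large $d$, with $A$ independent of $\beta$. The event used in A.7 does not involve $\beta$ either. Theorem 6 with $m=0$ gives part 1.

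For part 2, consider $f=\sum_ic_iK(x_i,\cdot)/\|x_i\|$. It equals $b+rg$ with

$$b=\frac{\beta^2(\mathbf 1_n^\top c+\Delta\,\mathbf y^\top c)}{1-\Delta^2},\qquad g=\sum_ic_ik_{u_i}.$$

With $\xi_0=(1,0,\dots,0)^\top$, impose the constraints

$$Y^\top c=-\frac{\xi_0}{\rho\Delta},\qquad\mathbf y^\top c=\frac1{\Delta^2}\Big(\frac{1-\Delta^2}{\beta^2}+\frac1\rho\Big).$$

They give $b=1/\Delta$ and $g_{<\ell}=-1/\Delta$, so $f-f_*=rg_{\ge\ell}$. By Lemma 8(2), w.h.p. they have a solution with $\|c\|^2\lesssim1/(n\Delta^4)$. By (1) and Lemma 8(1), this solution satisfies $\mathcal E(f)\lesssim1/(nd^\ell\Delta^4)\to0$. ∎

### A.9. Proof of Corollary 6.2

**Limiting coefficients.** Let $z\sim\mathcal N(0,1)$ be independent of $B$. As $\Delta\to0$, the average and the difference quotient of $(rz+B)_+$ over $r\in\{r_1,r_2\}$ converge in $L^2$ to $(z+B)_+$ and $z\mathbf 1\{z+B>0\}$.

Expand these functions in Hermite polynomials of $z$, and use the last paragraph of Section 3. It follows that $(\alpha_j)$, $(\eta_j)$ and $(\nu_j)$ converge in $\ell^1$ to the Taylor coefficients of the corresponding Gaussian covariances. We use the same letters for the limits.

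Let $\varphi$ now be the standard normal density. For $j\ge2$, the $j$-th Hermite coefficient of $(z+B)_+$ is a nonzero multiple of $\mathrm{He}_{j-2}(-B)\varphi(B)$. The first two coefficients are positive. Hence every $\alpha_j>0$, and (a) holds for each fixed $\ell$.

Also $\nu_0=\mathbb E\varphi(B)^2>0$, and $\det\Gamma\to\alpha_0\nu_0-\eta_0^2\ge\beta^2\nu_0$. Thus $\kappa$, $\tau$ and $\|\Gamma^{-1}\|$ are bounded. Since $m\le n$, Theorem 5 gives the first conclusion.

**Condition (b).** Let $z,z'$ be standard normal with correlation $t$, independent of $B$. Put $X=z+B$, $X'=z'+B$ and $\cos\vartheta=(t+s^2)/(1+s^2)$. Integration in polar coordinates gives

$$\mathbb E[X_+X'_+]=\frac{1+s^2}{2\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big),$$

$$\mathbb E\big[X_+^2\mathbf 1\{X'>0\}\big]=\frac{1+s^2}{2\pi}\big(\pi-\vartheta+\sin\vartheta\cos\vartheta\big).$$

The first expression is $\sum_j\alpha_jt^j-\beta^2$. Using $\mathbb E[B\mid X,X']=s^2(X+X')/(1+t+2s^2)$, we also get

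$$\sum_j(\alpha_j-\eta_j)t^j-\beta^2=\mathbb E\big[X_+B\,\mathbf 1\{X'>0\}\big]=s^2\,\frac{\pi-\vartheta+\sin\vartheta}{2\pi}.$$

Let $\mu_j$ be the Taylor coefficients in $t$ of the last fraction. The determinant in (b) converges to $-s^2D_\ell(s)$, where

$$D_\ell=\alpha_\ell\,\mu_{\ge\ell}-\mu_\ell\,\alpha_{\ge\ell}.$$

Each tail sum is the value of its series at $t=1$ minus finitely many Taylor coefficients at $t=0$. So $D_\ell$ is real analytic in $s\in\mathbb R$.

At $s=0$, with $q_i=\binom{2i}i4^{-i}/(2\pi)$ for $i\ge0$, expanding $(1-t^2)^{-1/2}$ gives

$$\mu_{2i+1}=\frac{q_i}{2i+1},\qquad\mu_{2i+2}=-\frac{q_i}{2i+2},\qquad\alpha_{2i+2}=\mu_{2i+1}+\mu_{2i+2},\qquad\alpha_{2i+3}=0.$$

Consequently:

- for even $\ell$, $D_\ell(0)=(\alpha_\ell-\mu_\ell)\,\alpha_{\ge\ell+1}>0$;
- for odd $\ell\ge3$, $D_\ell(0)=-\mu_\ell\,\alpha_{\ge\ell}<0$;
- for $\ell=1$, $4\pi^2D_1(0)=\frac\pi2(\frac\pi2-1)-(\pi-1)<0$.

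Each $D_\ell$ therefore has at most countably many zeros. For $s>0$ outside their union, (b) holds for every fixed $\ell$.

**The lower bound.** Take the least $\ell\ge1$ with $n\log^2d\le d^\ell$. It is bounded, so by passing to subsequences we may assume it is constant. We have $d^\ell\le nd\log^2d$ in general, and $d^\ell\le2n\log^2d$ when $n=\lfloor d^\ell/\log^2d\rfloor$.

Under the respective hypotheses, $m\Delta^2d^\ell\to0$, and eventually $n\Delta^2\le1\le m$. Thus (5) holds. The interpolant is a nonzero expansion that classifies all $m$ pairs correctly, so Theorem 6 applies to it. ∎
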